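# Near-Optimal Column Selection for Matrix Completion and Corruption Recovery using Reserved Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for matrix completion minimize a sum with one term per column, and the columns often far outnumber the rows. When nothing is missing, $O(r/\delta^2)$ reweighted columns reproduce the cost of every rank-$r$ subspace within a factor $1\pm\delta$. This paper determines what that number becomes when entries are missing and corrupted.

For an $m\times n$ matrix, fixed rank $r$ and small $\delta\ge m^{-1/2}$, the worst-case answer is $m^{r+1}/\delta^2$ up to logarithmic factors, however large $n$ is. Allowing $\ell_0$ corruptions multiplies it by $\log n$, up to powers of $\log\log n$. Preserving only exact fits takes $\Theta(m^r)$ columns. The upper bounds are constructive and assume nothing about the data or the sampling pattern. The lower bounds hold even for rank-one data.

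## 1 Introduction

Many problems in computer vision amount to fitting a subspace to the columns of a partially observed matrix. In structure from motion (SfM) a column is a feature track, and in photometric stereo it is a pixel seen under several lights. Entries are lost to occlusion and shadow, and some of the remaining ones are grossly wrong.

Wang et al. (2015) treat these difficulties together. Let $\widehat W\in\mathbb R^{m\times n}$ be observed on $\Omega$ and zero elsewhere, and let $H$ equal $1$ on $\Omega$ and $\sqrt\epsilon$ off it. Their PARSuMi method seeks a basis $N\in\mathbb R^{m\times r}$ minimizing

$$\Phi(N,N_0)=\min\big\{\|H\circ(W+E-\widehat W)\|^2:\ \mathrm{range}\,W\subseteq \mathrm{range}\,N,\ \mathrm{supp}\,E\subseteq\Omega,\ \|E\|_0\le N_0\big\}.$$

We drop their factor $1/2$ and their bound on $\|E\|$, which they normally choose to be inactive. We also allow $\epsilon=0$. Wang et al. suggest that a small share of the columns might suffice to find $N$, and leave its choice to future work. We ask how large that share has to be.

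Let $\nu_k$ be the $k$th row of $N$, and let $\Omega_i$ be the set of observed rows of column $i$. If each corruption is charged a price $\pi\in[0,\infty]$, column $i$ costs

$$g_i(N,\pi)=\min_{c\in\mathbb R^r}\ \sum_{k\in\Omega_i}\min\{(\widehat W_{ki}-\nu_kc)^2,\pi\}+\epsilon\sum_{k\notin\Omega_i}(\nu_kc)^2. \tag{1}$$

Put $G=\sum_i g_i$ and $G_\omega=\sum_i\omega_ig_i$. For $\pi=\infty$ and $\epsilon=0$, $G$ is the subspace objective of Chen (2008). Our problem is:

> **Given** $\widehat W$, $\Omega$, $r$ and $\delta$,
> **find** weights $\omega\in\mathbb R^n_{\ge0}$ with few nonzero entries
> **such that** $|G_\omega(N,\pi)-G(N,\pi)|\le\delta\, G(N,\pi)$ for all $N$.

We call $\omega$ a *$\delta$-coreset* if this holds for $\pi=\infty$, and a *robust $\delta$-coreset* if it holds for all $\pi$ at once. Its *size* is the number of nonzero weights.

Theorems 1 and 2 show that, for $\epsilon=0$ and small $\delta\geq\sqrt{r/m}$, the optimal worst-case sizes are

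$$\binom m{r+1}\frac1{\delta^2}\qquad\text{and}\qquad\binom m{r+1}\frac{\log n}{\delta^2}$$

respectively. Both are correct up to factors polynomial in $r$ and $\log m$, and, for the second, in $\log\log n$. The robust coreset also preserves $\Phi$ for every budget $N_0$, provided the budget may be slightly enlarged.

The main idea is that the $\ell_0$ model helps even when the data have no corruptions. After a few columns are set aside, all other columns behave *exactly* as if corruptions were allowed at low prices. Their losses are then bounded, so a small sample of the rows of $N$ nearly determines them.

Section 2 reviews earlier work. Section 3 develops the selection method, Section 4 gives the lower bounds, and Section 5 discusses exact data and practical scope. The longer proofs are in the Appendix. Throughout, $1\le r<m$, and $C$ denotes an absolute constant that may change between occurrences.

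## 2 A survey of related results

| | Objective | Missing data | Corruptions | Columns kept |
|---|---|---|---|---|
| Cohen et al. (2015) | subspace | No | No | $O(r/\delta^2)$ |
| The same, pattern by pattern | subspace | Yes | No | $O(2^m r/\delta^2)$ |
| Braverman et al. (2021) | $k$-means | $j$ per column | No | $(jk)^{O(\min(j,k))}(\delta^{-1}m\log n)^2$ |
| Theorems 1(a), 2(a) | subspace | Yes | No | $\tilde\Theta(m^{r+1}/\delta^2)$ |
| Theorems 1(b), 2(b) | subspace | Yes | Yes | $\tilde\Theta(m^{r+1}\delta^{-2}\log n)$ |

**Table 1.** Relative-error column selection. In the last two rows $r$ is fixed and $\delta\ge m^{-1/2}$ is small.

### 2.1 Coresets for complete and incomplete data

For complete data, Feldman et al. (2013) gave summaries of size independent of $m$ and $n$, and Cohen et al. (2015) did so with actual columns. Nearly optimal bounds are now known for other powers of the Euclidean distance (Lin et al. 2026). These results use the fact that one projection acts on all columns. With missing data the projection varies by column. One can treat each observation pattern separately, but there may be $2^m$ patterns. We know of no earlier bound polynomial in $m$, even for $r=1$.

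Coresets with missing values have been studied for clustering. Braverman et al. (2021) restrict the data to coordinate sets on which they are complete, a device we also use. For generic data of exact rank $r$, Pimentel-Alarcón et al. (2016) show that $(r+1)(m-r)$ suitably observed columns identify the subspace. That result does not address approximate fits.

Truncated quadratic losses have been treated for a single regression problem (Clarkson et al. 2019; Musco et al. 2022). There too, data at many scales lead to a factor $\log n$.

### 2.2 Sparsification techniques

Our algorithm follows the template of Koutis and Xu (2016): keep the important items, sample the others, and repeat. The closest version is that of Oko et al. (2023) for directed hypergraphs. We borrow their idea of keeping a separate, disjoint reserve for each small set of vertices.

The analysis uses Maurey's sampling argument (Pisier 1981), the counting of sign patterns, and chaining. The new ingredient is the exact truncation in Proposition 2. It avoids the factor of order $mr$, the number of parameters in $N$, that general importance sampling bounds would charge (Feldman and Langberg 2011).

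Our lower bounds adapt two known examples. One is the complete bipartite directed graph, from which no arc can be dropped. The other is the use of bipartite blocks of side $1/\delta^2$ by Andoni et al. (2016).

## 3 Column selection by reserved halving

It is convenient to study a generic problem with $M$ rows, where column $i$ has entries $w_{ki}$ on a set $S_i$ and row $k$ has its own price $p_k\in[0,\infty]$. For fixed $N\in\mathbb R^{M\times r}$ and $S\subseteq S_i$, define

$$f_i(S)=\min_c\sum_{k\in S}(w_{ki}-\nu_kc)^2,$$

$$g_i(S)=\min_c\sum_{k\in S}\min\{(w_{ki}-\nu_kc)^2,p_k\}=\min_{O\subseteq S}\big[f_i(S\setminus O)+p(O)\big], \tag{2}$$

where $p(O)=\sum_{k\in O}p_k$. Both functions increase with $S$. Write $g_i(N,p)=g_i(S_i)$ and $G(N,p)=\sum_ig_i(N,p)$.

For $\epsilon=0$, (1) is the case $S_i=\Omega_i$, $p_k=\pi$. For $\epsilon>0$, give each row $k$ a twin with basis row $\sqrt\epsilon\,\nu_k$ and price $\infty$. Column $i$ observes the twin, with entry $0$, exactly when $k\notin\Omega_i$. In both cases $M\le 2m$.

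Let $\mathcal T$ be the family of nonempty sets of at most $r+1$ rows that lie in some $S_i$, and let $K=|\mathcal T|$. Then

$$K\le\sum_{t=1}^{r+1}\binom mt\quad(\epsilon=0),\qquad K\le\sum_{t=1}^{r+1}2^t\binom mt\quad(\epsilon>0).$$

### 3.1 The influence of one row

For $T\in\mathcal T$ with $T\subseteq S_i$, put $\psi_i(T)=\min\{f_i(T),\min_{k\in T}p_k\}$. By (2),

$$\psi_i(T)\le g_i(T)\le g_i(N,p). \tag{3}$$

**Proposition 1.** *For $k\in S\subseteq S_i$,*

$$g_i(S)\le g_i(S\setminus k)+\sum_{T\in\mathcal T:\ k\in T\subseteq S}\psi_i(T).$$

*Proof.* We omit the index $i$ and begin with $f$. Let $U$ consist of $t\le r$ columns of $N$ whose restrictions to $S$ form a basis of $\mathrm{range}\,N_S$. For $S'\subseteq S$ let $D(S')=\det(U_{S'}^TU_{S'})$, with $D=1$ if $t=0$. Then $0\le D(S')\le D(S)$ and $D(S)>0$. The Gram determinant formula and the Cauchy–Binet formula give

$$D(S')f(S')=\sum_{T\subseteq S',\,|T|=t+1}\det[U_T,w_T]^2,$$

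where both sides vanish if $D(S')=0$. Taking $S'=T$ shows that each summand equals $D(T)f(T)$. Hence

$$D(S)f(S)=D(S\setminus k)f(S\setminus k)+\sum_{k\in T\subseteq S,\,|T|=t+1}D(T)f(T).$$

Dividing by $D(S)$ yields

$$f(S)\le f(S\setminus k)+\sum_{T\in\mathcal T:\ k\in T\subseteq S}f(T). \tag{4}$$

Now let $O$ attain the minimum in (2) for $S\setminus k$. Call a set $T$ in the sum *costly* if $\psi(T)<f(T)$. Form $O'$ by taking a cheapest row from each costly set, so that $p(O')\le\sum_{T\text{ costly}}\psi(T)$.

The set $S'=S\setminus(O\cup O')$ contains no costly set. By monotonicity, and by (4) if $k\in S'$,

$$f(S')\le f((S\setminus k)\setminus O)+\sum_{T\text{ not costly}}\psi(T).$$

The claim follows from $g(S)\le f(S')+p(O)+p(O')$. ∎

### 3.2 Algorithm

Every finite family of vectors in $\mathbb R^t$ has a subfamily of at most $t$ vectors that generates each member with coefficients in $[-2,2]$. Such an *approximate barycentric spanner* can be found in polynomial time (Awerbuch and Kleinberg 2008). We call it a spanner for short.

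> **Algorithm 1** Reserved halving
>
> **Input:** columns $(S_i,w_i)$ and an integer $J\ge1$.
> 1. For each $T\in\mathcal T$, repeat $J$ times: restrict to $T$ the unreserved columns with $T\subseteq S_i$, find a spanner of these vectors, and reserve its columns.
> 2. Draw independent uniform signs $\sigma_i$ for the set $I$ of unreserved columns. If more than half are positive, negate them all.
>
> **Output:** $\omega_i=1$ for reserved columns, and $\omega_i=1+\sigma_i$ for $i\in I$.

At most $(r+1)JK$ columns are reserved, and at most half of the others survive.

**Proposition 2 (Exact truncation).** *Let $\beta=4(r+1)^2/J$. For every $N$ and $p$ there is a price vector $p'$ such that*

$$\sum_kp'_k\le\beta\,G(N,p)\qquad\text{and}\qquad g_i(N,p')=g_i(N,p)\quad\text{for all }i\in I.$$

*Proof.* Let $i\in I$, and let $T\in\mathcal T$ with $T\subseteq S_i$. Column $i$ was available whenever a spanner $Q$ was chosen for $T$. Since $\sqrt{f(T)}$ is a seminorm of the restricted column,

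$$f_i(T)\le4(r+1)\sum_{l\in Q}f_l(T).$$

Truncation at a fixed level is increasing, concave and zero at zero, so the same inequality holds with $\psi$ in place of $f$.

Let $P_T$ be the set of columns reserved for $T$. Using (3) and averaging over the $J$ disjoint spanners gives

$$\psi_i(T)\le a_T:=\frac{4(r+1)}J\sum_{l\in P_T}g_l(N,p).$$

Put $b_k=\sum_{T\ni k}a_T$ and $p'_k=\min(p_k,b_k)$. The sets $P_T$ are disjoint and $|T|\le r+1$, so $\sum_k b_k\le\beta G(N,p)$.

Clearly $g_i(N,p')\le g_i(N,p)$. Conversely, take any $O\subseteq S_i$ and let $O'=\{k\in O:b_k<p_k\}$. With $g_i(\cdot)$ computed at the prices $p$,

$$f_i(S_i\setminus O)+p'(O)\ \ge\ g_i(S_i\setminus O')+\sum_{k\in O'}b_k\ \ge\ g_i(S_i).$$

The last step restores the rows of $O'$ one at a time by Proposition 1. Minimizing over $O$ finishes the proof. ∎

The same prices $p'$ serve all the unreserved columns. This is what makes the next estimate possible.

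**Proposition 3.** *Suppose there are at most $n$ columns, and let $\Lambda=\log(2Mn)$. With probability at least $1-(2Mn)^{-3}$, the output of Algorithm 1 satisfies*

$$|G_\omega(N,p)-G(N,p)|\le Cr^{5/2}\Lambda^2J^{-1/2}\,G(N,p)\qquad\text{for all }N,p.$$

The proof is in the Appendix.

### 3.3 Size of the selected set

**Theorem 1.** *Let $0<\delta\le1/3$ and $n\ge3$. For any data and any $\epsilon\geq0$, the coresets in (a) and (b) exist. Each can be found, with probability at least $0.9$, in a number of arithmetic operations polynomial in $m$, $n$ and $K$.*

*(a) A $\delta$-coreset of size at most $Cr^6K\delta^{-2}\log^4(mK/\delta)$.*

*(b) A robust $\delta$-coreset with integer weights and size at most*
$$Cr^6K\delta^{-2}\,\log n\,\log^7(mK\delta^{-1}\log n).$$

*(c) For the weights in (b), let $\Phi_\omega$ be the function $\Phi$ of the matrix in which column $i$ is repeated $\omega_i$ times. Then, for all $N$ and $N_0$,*

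$$(1-\delta)\,\Phi\big(N,(1+3\delta)N_0+3m\big)\le\Phi_\omega\big(N,(1+\delta)N_0+m\big)\le(1+\delta)\,\Phi(N,N_0).$$

Parts (a) and (b) come from iterating Algorithm 1; see the Appendix. Without corruptions, weights can be absorbed by rescaling the columns, which removes all dependence on $n$.

Part (c) returns to the model of Wang et al. A subspace that is optimal on the selected columns has, on the whole matrix, cost at most $1+3\delta$ times the optimum for budget $N_0$. It uses at most $(1+3\delta)N_0+3m$ corruptions. The selection does not depend on $N_0$.

## 4 Lower bounds

**Theorem 2.** *Let $\epsilon=0$, $m\ge2(r+1)$, $0<\delta\le1/400$ and*

$$\kappa=\binom m{r+1}\min\{\delta^{-2},m/r\}.$$

*(a) There is a rank-one $0/1$ matrix, with $r+2$ observed entries per column, for which every $\delta$-coreset has size at least $\kappa/C$.*

*(b) For each $n\ge m^{2r+4}$ there is a partially observed rank-one $m\times n$ matrix for which every robust $\delta$-coreset has size at least $(\kappa\log n)/C$.*

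*(c) If $m\ge3(r+1)$, there are data with $\min_N G(N,\infty)>0$ and the following property. For every $\omega$ of size less than $\frac1{60}\binom{m-r-1}{r+1}$ and every $\theta>0$, some $N$ satisfies*

$$G_\omega(N,\infty)\le(1+\theta)\inf_{N'} G_\omega(N',\infty)\quad\text{but}\quad G(N,\infty)\ge\tfrac32\min_{N'} G(N',\infty).$$

*Parts (a) and (b) remain true, on the same data, for all sufficiently small $\epsilon>0$.*

Here $K\le(r+1)\binom m{r+1}$, so (a) and (b) match Theorem 1 as stated in the Introduction. Part (c) shows that the exponent $r+1$ persists even if one only asks that nearly optimal subspaces remain nearly optimal.

We describe the construction here and finish the proof in the Appendix. Split the rows into a set $A$ of size $\lfloor m/(r+1)\rfloor$ and its complement $B$. For an $r$-set $R\subseteq B$ and distinct $a,a'\in A$, the *column $(R,a,a')$ of height $\lambda$* is observed on $R\cup\{a,a'\}$. It equals $\lambda$ on $R$ and $0$ on $a,a'$. All such columns are restrictions of multiples of the indicator vector of $B$, so the data have a rank-one completion.

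**Proposition 4.** *For every $r$-set $R_0\subseteq B$ and every $X\subseteq A$ there are rank-$r$ matrices $N^\eta$ with the following property. As $\eta\downarrow0$, the cost at price $\pi$ of the column $(R,a,a')$ of height $\lambda$ tends to*

$$\begin{cases}\min\{r\lambda^2,\pi\}&\text{if }R=R_0\text{ and }\{a,a'\}\cap X\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Assign to $R_0$ the rows

$$e_1,\ \dots,\ e_{r-1},\ \ \eta^2e_r-(e_1+\dots+e_{r-1}).$$

Assign fixed generic rows to $B\setminus R_0$, the row $\eta e_r$ to each element of $X$, and zero rows to $A\setminus X$.

At $\eta=0$, any $r-1$ rows of $R_0$ are independent. So for $R\ne R_0$ the matrix $N^\eta_R$ has a bounded inverse as $\eta\downarrow0$, and fitting $R$ exactly leaves a cost $O(\eta^2)$. The matrix $N^\eta_{R_0}$ is invertible for $\eta>0$, so the cost is zero if $R=R_0$ and $a,a'\notin X$.

Now let $R=R_0$ and, say, $a\in X$. The vector equal to $1$ on $R_0$, $-\eta$ at $a$ and $0$ elsewhere is orthogonal to $\mathrm{range}\,N^\eta$. The least squares cost is therefore at least $r^2\lambda^2/(r+\eta^2)$. It is at most $r\lambda^2$, as $c=0$ shows.

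Declaring any corruption costs at least $\pi$. The cost $\pi$ is attained by discarding the last row of $R_0$ and taking $c=\lambda(1,\dots,1,0)^T$. ∎

## 5 Discussions

### 5.1 Exact fits need a factor $m$ fewer columns

Let $\epsilon=0$, and say that $N$ *fits* column $i$ if $g_i(N,\infty)=0$.

**Proposition 5.** *Any data contain a set of at most $\binom mr+\sum_{t\le r}t\binom mt$ columns such that every $N$ fitting them fits all columns. For some rank-one data, $\binom{m-1}r$ columns are necessary.*

*Proof.* For an $(r+1)$-set $T\subseteq\Omega_i$, the determinant $\det[N_T,\widehat W_{T,i}]$ is a linear form in the $\binom mr$ maximal minors of $N$. Keep columns that supply a basis of the span of these forms. Also, for each $T$ with $|T|\le r$, keep at most $|T|$ columns observed on $T$ whose restrictions to $T$ span all such restrictions.

Suppose $N$ fits the kept columns but not column $i$, and let $t=\mathrm{rank}\,N_{\Omega_i}$. Then $[N_{\Omega_i},\widehat W_{\Omega_i,i}]$ has a set $T$ of $t+1$ independent rows, so $\widehat W_{T,i}\notin\mathrm{range}\,N_T$. If $t<r$, this contradicts the second choice. If $t=r$, the determinant is nonzero, which contradicts the first.

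For necessity, take one column for each $r$-set $R\subseteq\{1,\dots,m-1\}$, observed to be $0$ on $R$ and $1$ in row $m$. Let $N$ be the identity on $R_0$, all ones in row $m$, and zero elsewhere. It does not fit the column of $R_0$. It fits the column of any other $R$, by taking for $c$ the unit vector belonging to a row in $R_0\setminus R$. ∎

### 5.2 Practical scope

Theorem 1 adapts to the sampling pattern. Suppose that $\epsilon=0$ and that each column is observed within $b$ consecutive rows, as in SfM. Then $K\le mb^r$, so for fixed $b$ and $r$ the coreset size is nearly linear in the number of frames.

For unrestricted patterns the result is a warning. The face data of Wang et al. have $m=64$ and $r=3$. At these dimensions, splitting $A$ into eight pairs gives $8\binom{48}3=138{,}368$ columns. By Proposition 4, none of them can be dropped for any $\delta<1$. A guarantee for a much smaller subset must therefore restrict the data or the candidate subspaces.

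## 6 Conclusion

We have determined, up to logarithmic factors at fixed rank, how many columns are needed to stand in for an incomplete matrix in subspace fitting. Exact fits take order $m^r$ columns. Approximate fits take $m^{r+1}/\delta^2$, and gross corruptions add a factor $\log n$.

The results are worst-case, and we have neither optimized the constants nor run experiments. Our bounds do not match when $\delta\ll\sqrt{r/m}$. It also remains to find the optimal size when each column misses only a few entries, or when $\epsilon$ is bounded away from zero.

## A Appendix

### A.1 Proof of Proposition 3

We use two standard facts. Signs take values in $\{-,0,+\}$.

* **(F1)** A list of $P$ real polynomials of degree at most $d\ge1$ in $u$ variables has at most $(CdP)^u$ sign patterns (Warren 1968; Pollack and Roy 1993).
* **(F2)** If a real matrix $Z$ has full column rank, the signs of its maximal minors determine the set of sign vectors of the products $Zz$ (Björner et al. 1999, Chapter 3).

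If $G(N,p)=0$, there is nothing to prove. Let $V\subseteq\mathbb R^I$ be the set of vectors

$$v=\Big(\sqrt{g_i(N,p)/G(N,p)}\Big)_{i\in I},\qquad G(N,p)>0.$$

Then $\|v\|_2\le1$, and Proposition 2 gives $\|v\|_\infty\le\sqrt\beta$. We must bound $\sup_{v\in V}|\sum_i\sigma_iv_i^2|$. Negating all signs does not change this quantity, so we treat the signs as independent.

Fix an integer $1\le s\le2n$ and the grid $\Gamma=\{j/s:j\in\mathbb Z,\ |j|\le s\}$. If $x-\gamma$ and $x'-\gamma$ have the same sign for every $\gamma\in\Gamma$, then

$$|\min(x^2,1)-\min(x'^2,1)|\le2/s. \tag{5}$$

*Step 1: sampling rows.* Fix $v\in V$, arising from $(N,p)$, and take $p'$ from Proposition 2. Give row $k$ the probability $q_k=p'_k/(\beta G(N,p))$. Put any remaining probability on a dummy row that no column observes.

Set $\alpha_k=(p'_k)^{-1/2}$ and $\xi_k=\alpha_k\nu_k$. Take both to be zero for the dummy row and when $p'_k=0$. Define

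$$\varphi_{i,c}(k)=\mathbf 1[k\in S_i]\,\min\{(\alpha_kw_{ki}-\xi_kc)^2,1\}\in[0,1].$$

Proposition 2 says that $v_i^2=\beta\min_c\mathbb E_q\varphi_{i,c}$.

For each $i$, consider the affine functions $c\mapsto\alpha_kw_{ki}-\xi_kc-\gamma$ with $k\in S_i$ and $\gamma\in\Gamma$. By (F1) they have at most $(CMs)^r$ sign patterns. Choose one $c$ for each pattern. By (5), every $\varphi_{i,c}$ is uniformly within $2/s$ of a chosen function.

Draw $k_1,\dots,k_s$ independently from $q$. Let a $[0,1]$-valued function have mean $\mu$ and sample mean $\hat\mu$. By Bernstein's inequality,

$$|\hat\mu-\mu|\le\sqrt{2\mu L/s}+L/s$$

except with probability $2e^{-L}$. Considering $\mu\ge L/s$ and $\mu<L/s$ separately, this implies $|\sqrt{\hat\mu}-\sqrt\mu|\le3\sqrt{L/s}$.

There are at most $n(CMs)^r$ chosen functions. With $L=Cr\Lambda$, some sample therefore satisfies this bound for all of them. Fix such a sample. Passing to all $c$ and minimizing gives, for every $i\in I$,

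$$\big|v_i-\sqrt{\beta h_i}\big|\le C\sqrt{\beta r\Lambda/s},\qquad h_i:=\min_c\frac1s\sum_{j=1}^s\varphi_{i,c}(k_j). \tag{6}$$

*Step 2: counting.* There are at most $(M+1)^s$ sequences $(k_j)$. Fix one, and regard the pairs $(\alpha_{k_j},\xi_{k_j})$ as $s(r+1)$ free real variables.

Let $Z_i$ have the rows $(\xi_{k_j},\ \alpha_{k_j}w_{k_ji}-\gamma)$, for all $j$ with $k_j\in S_i$ and all $\gamma\in\Gamma$. It has $r+1$ columns and at most $3s^2$ rows. So it has at most $(4s^2)^{r+1}$ minors, each of degree at most $r+1$ in the variables.

Classify each $v\in V$ by its sequence $(k_j)$ and by the signs of all minors of all the $Z_i$. By (F1), the logarithm of the number of classes is at most

$$s\log(M+1)+s(r+1)\log\big(C(r+1)n(4s^2)^{r+1}\big)\le Csr^2\Lambda.$$

Apply (F2) to $Z_i$ stacked on the identity matrix of order $r+1$, and keep the sign vectors whose last coordinate is positive. This shows that the class determines which sign vectors $Z_i\binom{-c}{1}$ attains as $c$ varies.

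By (5), two members of one class then have values $h_i$ differing by at most $2/s$. Choosing one member of each class and using (6), we obtain a set $V_s\subseteq V$ with

$$\log|V_s|\le Csr^2\Lambda,\qquad\min_{v'\in V_s}\|v-v'\|_\infty\le C\sqrt{\beta r\Lambda/s}\quad\text{for all }v\in V. \tag{7}$$

*Step 3: chaining.* Choose $t_*$ with $n\le2^{t_*}<2n$. For $0\le t\le t_*$, let $v^{(t)}\in V_{2^t}$ approximate $v$ as in (7), and put $v^{(-1)}=0$.

Let $x^{(t)}=(v^{(t)})^2-(v^{(t-1)})^2$, with squares taken entrywise. All the vectors $v^{(t)}$ have Euclidean norm at most $1$, so

$$\|x^{(t)}\|_2\le2\|v^{(t)}-v^{(t-1)}\|_\infty\le C\sqrt{\beta r\Lambda2^{-t}}.$$

As $v$ varies, $x^{(t)}$ takes at most $\exp(C2^tr^2\Lambda)$ values. Apply Hoeffding's inequality and a union bound. With probability at least $1-(2Mn)^{-3}$, for all $t$ and $v$,

$$|\langle\sigma,x^{(t)}\rangle|\le C\sqrt{2^tr^2\Lambda}\,\sqrt{\beta r\Lambda2^{-t}}=Cr^{3/2}\Lambda\sqrt\beta.$$

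The remainder satisfies

$$\|v^2-(v^{(t_*)})^2\|_1\le2\sqrt n\,\|v-v^{(t_*)}\|_\infty\le C\sqrt{\beta r\Lambda}.$$

Summing over the $O(\Lambda)$ levels gives $Cr^{3/2}\Lambda^2\sqrt\beta\le Cr^{5/2}\Lambda^2J^{-1/2}$. ∎

### A.2 Proof of Theorem 1

(a) Let $n_*=C_1r^6K\delta^{-2}\log^4(mK/\delta)$, where $C_1$ is a large constant. While the current number $x$ of columns exceeds $n_*$, run Algorithm 1 with $J=\lfloor x/(2(r+1)K)\rfloor$. Then multiply each surviving column by $\sqrt{\omega_i}$. This absorbs the weights, because $g_i(N,\infty)$ is homogeneous of degree two in the column.

At most $x/2$ columns are reserved, so at most $3x/4$ survive. By Proposition 3, the relative error of the round is at most

$$e(x)=Cr^3\sqrt{K/x}\,\log^2(4mx).$$

For large $C_1$, the function $x^{1/4}e(x)$ decreases on $x\ge n_*$, and $e(n_*)\le\delta/30$. The errors therefore sum to at most

$$e(n_*)\sum_{j\ge0}(3/4)^{j/4}\le\delta/2,$$

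so their compounded effect lies within $1\pm\delta$. The failure probability is at most $\sum_{x\geq1}(4x)^{-3}<0.1$.

(b) Start with all columns active and of weight $1$. In each round, apply Algorithm 1 to the active columns with $J=\lceil C_1r^5\Lambda^6/\delta^2\rceil$. Reserved columns keep their current weight and become inactive. The other survivors stay active with doubled weight.

The active columns always share one weight, so Proposition 3 applies to them. None is left after $\rho=\lfloor\log_2n\rfloor+1$ rounds. Each round changes the weighted total by a relative amount at most $\delta/(6\rho)$. The result is a robust $(\delta/3)$-coreset with at most $\rho$ distinct weights, all powers of two. Its size is at most

$$n_1:=\rho(r+1)JK\le Cr^6K\delta^{-2}\Lambda^7.$$

Now repeat the procedure within each class of equal weight, using $n_1$ as the bound on the number of columns. This gives a robust $\delta$-coreset of size at most $\rho\cdot Cr^6K\delta^{-2}\log^7(2Mn_1)$, which is the stated bound. The two passes use at most $n$ and $n_1^2$ rounds respectively, so each fails with probability at most $1/64$.

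For the running time in both parts, note that the repetitions for a set $T$ can stop once the spanner is empty. Hence at most $n$ are needed.

(c) Fix $N$. Let $\phi_i(e)$ be the least cost of column $i$ with at most $e\in\{0,\dots,m\}$ corruptions. Then $g_i(N,\pi)=\min_e[\phi_i(e)+\pi e]$ for finite $\pi$. By linear programming duality,

$$\Psi(b):=\sup_{0\le\pi<\infty}[G(N,\pi)-\pi b]$$

is the minimum of $\sum_{i,e}x_{ie}\phi_i(e)$ over probability vectors $(x_{ie})_e$ with $\sum_{i,e}e\,x_{ie}\le b$.

An optimal vertex has at most one more nonzero variable than there are columns, so at most one column is fractional. Giving that column $e=m$ does not increase the cost. Thus

$$\Phi(N,b+m)\le\Psi(b)\le\Phi(N,b).$$

The same holds for $\Phi_\omega$ and its counterpart $\Psi_\omega$. The coreset property gives

$$(1-\delta)\Psi\Big(\frac b{1-\delta}\Big)\le\Psi_\omega(b)\le(1+\delta)\Psi\Big(\frac b{1+\delta}\Big).$$

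Let $b=(1+\delta)N_0+m$. Then

$$\Phi_\omega(N,b)\le\Psi_\omega(b-m)\le(1+\delta)\Phi(N,N_0),$$

$$\Phi_\omega(N,b)\ge\Psi_\omega(b)\ge(1-\delta)\,\Phi\Big(N,\frac b{1-\delta}+m\Big).$$

Finally, $b/(1-\delta)+m\le(1+3\delta)N_0+3m$ for $\delta\le1/3$. ∎

### A.3 Proof of Theorem 2

Let $1\le d\le|A|/2$ be an integer. Choose $\lfloor|A|/(2d)\rfloor$ disjoint blocks in $A$, each with a left and a right half of $d$ rows. The *basic instance* has a column $(R,a,a')$ of height $1$ for every $r$-set $R\subseteq B$ and every left–right pair $(a,a')$ within a block.

For $0\le j<r$ we have $|A|/(m-j)\le2/(r+3)$. Therefore

$$\binom{|B|}r\ge\Big(1-\frac2{r+3}\Big)^r\binom mr\ge e^{-2}\binom mr.$$

Also $\binom m{r+1}\le2|A|\binom mr$, and there are at least $|A|/(4d)$ blocks. The number $n_0$ of columns thus satisfies

$$\frac d{60}\binom m{r+1}\le n_0\le m^{r+2}. \tag{8}$$

**Claim.** *Let weights $y_{aa'}$ be given on the $d^2$ pairs of a block. Suppose that, for every subset $X$ of the block,*

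$$\Big|\sum_{\{a,a'\}\cap X\ne\emptyset}(y_{aa'}-1)\Big|\le\theta d^2.$$

*Then at most $17\theta d^{5/2}$ of the weights are zero.*

To see this, put $\Delta=(y_{aa'}-1)$. Let $X_1$ and $X_2$ be subsets of the two halves. Inclusion–exclusion with $X=X_1$, $X_2$ and $X_1\cup X_2$ bounds the sum of $\Delta$ over $X_1\times X_2$ by $3\theta d^2$ in absolute value. Hence $u^T\Delta v\le12\theta d^2$ for all $u,v\in\{\pm1\}^d$.

Let $z_a\le d$ be the number of zero weights in row $a$. For uniform random signs $v$, Khintchine's inequality gives $\mathbb E|\langle x,v\rangle|\ge\|x\|_2/\sqrt2$ (Szarek 1976). So

$$12\theta d^2\ge\mathbb E\|\Delta v\|_1\ge\sum_a\sqrt{z_a/2}\ge\frac{\sum_az_a}{\sqrt{2d}},$$

which proves the claim.

For (a) and (b), take $d=\min\{\lfloor(400\delta)^{-2}\rfloor,\lfloor|A|/2\rfloor\}$. Then $n_0\ge\kappa/C$ by (8). Whenever $\theta\le9\delta$, the claim shows that at least half of the weights are nonzero.

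(a) Fix $R_0$ and a block. For each subset $X$ of the block, apply the coreset inequality to the matrices $N^\eta$ of Proposition 4 and let $\eta\downarrow0$. This gives the hypothesis of the claim with $\theta=\delta$. Summing over $R_0$ and the blocks, the size is at least $n_0/2$.

(b) Let $L=\lfloor\frac12\log_2n\rfloor$. For every integer $\ell$, put $\mu_\ell=2^{L-\ell}$ and $\pi_\ell=r4^\ell$. For $\ell=1,\dots,L$, take $\mu_\ell$ copies of the basic instance at height $2^\ell$. This uses fewer than $2^Ln_0\le n$ columns, and we pad with zero columns.

Fix $R_0$, a block, and a subset $X$ of that block. Let $y^\ell_{aa'}$ be the average weight of the copies of $(R_0,a,a')$ at level $\ell$. Put

$$\Delta_\ell=\mu_\ell\sum_{\{a,a'\}\cap X\ne\emptyset}(y^\ell_{aa'}-1),\qquad F(\pi)=\sum_{\ell=1}^L\Delta_\ell\min(\pi_\ell,\pi).$$

By Proposition 4 and the robust coreset inequality, for every integer $j$,

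$$|F(\pi_j)|\le\delta d^2\sum_{\ell=1}^L\mu_\ell\min(\pi_\ell,\pi_j)\le3\delta d^2\mu_j\pi_j.$$

The slope of $F$ on $[\pi_{j-1},\pi_j]$ is $\sum_{\ell\ge j}\Delta_\ell$. This interval has length $3\pi_j/4$, and $\mu_{j-1}\pi_{j-1}=\mu_j\pi_j/2$. So the slope is at most $6\delta d^2\mu_j$ in absolute value.

Subtracting consecutive slopes gives $|\Delta_j|\le9\delta d^2\mu_j$. The claim therefore applies at each level with $\theta=9\delta$, and the size is at least $Ln_0/2$.

*Small positive $\epsilon$.* Suppose that smaller coresets existed for a sequence $\epsilon\downarrow0$. We may give the zero columns weight zero.

Every other column has positive cost at $\epsilon=0$ for some $N$. Costs increase with $\epsilon$, and always $G\le\|\widehat W\|^2$. Hence the weights are bounded along the sequence. Each $g_i(N,\pi)$ converges to its value at $\epsilon=0$. A limit point of the weights is then a coreset of the same kind for $\epsilon=0$, of no larger size. This contradicts (a) or (b).

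(c) Build the basic instance with $d=1$ on $m-r-1$ of the rows. Add $r+1$ columns observed exactly on the remaining $r+1$ rows, forming the matrix

$$Y=I-\frac{1-\tau}{r+1}\mathbf 1\mathbf 1^T,\qquad\tau^2=\frac1{3r}.$$

The two parts use disjoint rows of $N$, so they can be optimized separately. The basic part can be fitted exactly, and $Y$ has singular values $1,\dots,1,\tau$. Thus $\min_N G(N,\infty)=\tau^2$.

Suppose first that $\omega$ omits column $j$ of $Y$. Choose $N$ to fit the basic part and the other $r$ columns of $Y$. Then $G_\omega=0$, while

$$G=\frac1{(Y^{-2})_{jj}}=\frac{(r+1)\tau^2}{1+r\tau^2}\ge\frac32\tau^2.$$

Otherwise $\omega$ keeps all of $Y$, so $\inf G_\omega>0$. By (8), it omits some basic column $(R_0,a,a')$. On the rows of $Y$, choose $N$ optimal for the weighted problem. On the other rows, use $N^\eta$ with $X=\{a\}$.

As $\eta\downarrow0$, the cost of every kept basic column tends to zero, so $G_\omega$ tends to its infimum. The cost of the omitted column tends to $r\ge3\tau^2$. Any sufficiently small $\eta$ therefore gives the required $N$. ∎
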